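# On the least work per outer iteration of a matrix-free Lagrangian barrier algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conn, Gould and Toint proved that their Lagrangian barrier algorithm eventually needs one inner iteration per outer iteration. We determine how many gradients and Hessian-vector products of the objective its subproblems require near a nondegenerate solution at which all constraints are active. Suppose that the inner tolerances fall like $\theta^k$ and that the barrier Hessian has condition number at most $\kappa$. Suppose also that the linearized multiplier iteration has its eigenvalues in $[0,q]$, where $\theta<q\le\sqrt\theta$ and $q$ is small enough for the penalty parameter to stay fixed. When the dimension is unrestricted, the minimax cost of $K$ outer iterations is

$$(1+o(1))\,\frac{K^2}{2}\,\log\frac{(q+\theta)^2}{4q\theta}\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},$$

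as first $K$ and then the ratio of initial error to initial tolerance tend to infinity. The lower bound holds on strongly convex quadratic programs, for every randomized inner solver with unlimited memory. It is attained, in exact arithmetic, by one truncated Newton step from an extrapolated starting point.

**Keywords:** barrier methods, inner iterations, lower bounds, logarithmic capacity.

## 1 Introduction

Our subject is the cost of solving

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)\quad\text{subject to}\quad c_i(x)\ge0,\quad i=1,\dots,m, \tag{1.1}$$

by the Lagrangian barrier algorithm of Conn *et al.* (1997). Each outer iteration reduces the gradient of a shifted barrier function below a prescribed tolerance and then updates the multipliers. Conn *et al.* (1992, Theorem 4.3) showed that, near a nondegenerate solution, one trust-region iteration is eventually enough to meet the tolerance.

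That iteration uses an increasingly accurate Hessian approximation (their assumption AS8) and an increasingly accurate linear solve (their condition (3.30)). One may hope to go further and bound the *work* per outer iteration. The subproblems have asymptotically the same Hessian, and quasi-Newton updates, recycled Krylov spaces or extrapolation might exploit this.

We show that in large dimensions no such device bounds the work, and we find exactly how much it can save. The cause is the algorithm's rule $\beta_\eta<\beta_\omega$. With penalty parameter $\mu$, the tolerances contract by $\theta=\mu^{\beta_\omega}$, while the multipliers are allowed to converge with any factor $q\le\mu^{\beta_\eta}$, which may exceed $\theta$. Put

$$\Gamma=\frac{(q+\theta)^2}{4q\theta},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma=\frac{\log\Gamma}{\log(1/\rho)}. \tag{1.2}$$

Let $R$ bound the ratio of the initial error to the initial tolerance. For $q$ as in (2.2), and within the class of problems defined in section 4, every inner solver needs at least

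$$\tfrac12\gamma K^2-O\big(K\log K+K^2R^{-2/5}+K^3n^{-1/2}\big)$$

gradients or Hessian-vector products, in the worst case, to complete $K$ outer iterations. An explicit solver needs at most $\frac12\gamma K^2+O(K\log(RK))$. The number $\Gamma$ is the logarithmic capacity of the unit disc with the segment $[1,q/\theta]$ attached.

The closest lower bounds concern one linear system. Nemirovsky and Yudin (1983) treat deterministic methods. Dereziński *et al.* (2026) obtain the order $\sqrt\kappa\log(1/\epsilon)$ for randomized methods and positive definite matrices; see also Shamir (2026). Such bounds cannot be added over outer iterations, because the subproblems share a matrix and have nearly dependent right-hand sides. Moreover, the solver influences later subproblems through the errors it leaves in earlier ones. We borrow the technique of conditioning on the revealed part of a random matrix from Braverman *et al.* (2020) and, for orthogonal matrices, from Dereziński *et al.* (2026).

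Starting points built from earlier solutions are well established (Fischer, 1998; Guido *et al.*, 2024). The need to control both the values and the coefficients of an extrapolation polynomial appears in Scieur *et al.* (2016) and Barré *et al.* (2020), who estimate the limit of a sequence. Here we must predict its next term.

Sections 2 and 3 give the notation and the algorithms. Both bounds are proved in section 4, and section 5 treats arbitrary spectra.

## 2 Notation

Unmarked norms are two-norms. Fix $\mu\in(0,1)$ and $\alpha_\lambda\in(0,1]$, and let $A(x)$ be the Jacobian of $c$. For $\lambda>0$ define

$$s_i=\mu\lambda_i^{\alpha_\lambda},\qquad \Psi(x,\lambda)=f(x)-\sum_{i=1}^m\lambda_is_i\log(c_i(x)+s_i),\qquad \bar\lambda_i(x,\lambda)=\frac{\lambda_is_i}{c_i(x)+s_i}.$$

We write $G=\nabla_x\Psi=\nabla f-A(x)^T\bar\lambda$. At a Kuhn-Tucker point $(x^*,\lambda^*)$ with $c(x^*)=0$ and $\lambda^*>0$, put

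$$A=A(x^*),\qquad D=\operatorname{diag}\big((\lambda_i^*)^{1-\alpha_\lambda}/\mu\big),\qquad H=\nabla_{xx}\Psi(x^*,\lambda^*).$$

With $d=x-x^*$ and $e=\lambda-\lambda^*$, the first-order expansions are

$$G\approx Hd-A^Te,\qquad \bar\lambda-\lambda^*\approx e-DAd. \tag{2.1}$$

We set $Z=H^{-1}A^T$ and $T=I-DAZ$. Thus $T$ is the linearized multiplier iteration.

The algorithm has exponents $0<\beta_\eta<\beta_\omega$. We fix $\kappa>1$ and a number $q$ with

$$\theta\stackrel{\rm def}{=}\mu^{\beta_\omega}<q\le\min\big(\mu^{\beta_\eta},\sqrt\theta\,\big). \tag{2.2}$$

Condition (4.13) of Conn *et al.* (1992) implies $\beta_\omega<2\beta_\eta$, and so permits $q=\mu^{\beta_\eta}$. Let

$$a=q/\theta,\qquad E=\{z\in\mathbb C:|z|\le1\}\cup[1,a].$$

Then $\Gamma=(a+2+1/a)/4$, and $1<\Gamma<a$.

For a polynomial $p=\sum_{j\le k}p_jz^j$, let $\|p\|_E=\max_E|p|$ and $\|p\|_1=\sum|p_j|$. Parseval's identity gives

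$$\|p\|_1\le\sqrt{k+1}\,\|p\|_E. \tag{2.3}$$

Let $Q_k$ be the monic Chebyshev polynomial of degree $k$ for $[-2,a+1/a]$. This interval has length $4\Gamma$, so $|Q_k|\le2\Gamma^k$ on it. Deleting the negative powers from $Q_k(z+1/z)$ leaves a real monic polynomial $F_k(z)$, the monic Faber polynomial of $E$.

## 3 Statement of the algorithm

We use the outer iteration of Conn *et al.* (1992) with two-norms, no simple bounds and zero stopping tolerances. Between reductions of $\mu$ it takes the following form.

> **Algorithm 3.1 [Outer iteration]**
>
> **Step 0.** A point $x^{est}$, multipliers $\lambda^{(0)}>0$ and tolerances $\omega,\eta>0$ are given. Set $k=0$.
>
> **Step 1.** Find $x^{(k)}$ in the domain of $\Psi(\cdot,\lambda^{(k)})$ with
> $$\|G(x^{(k)},\lambda^{(k)})\|\le\omega^{(k)}\stackrel{\rm def}{=}\omega\theta^k. \tag{3.1}$$
>
> **Step 2.** If
> $$\mu\|\bar\lambda(x^{(k)},\lambda^{(k)})-\lambda^{(k)}\|\le\eta\mu^{k\beta_\eta}, \tag{3.2}$$
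> set $\lambda^{(k+1)}=\bar\lambda(x^{(k)},\lambda^{(k)})$ and repeat Step 1 for $k+1$. Otherwise reduce $\mu$ and restart.

Test (3.2) is their test (3.8), since $c_i\bar\lambda_i/\lambda_i^{\alpha_\lambda}=\mu(\lambda_i-\bar\lambda_i)$.

An *inner solver* is any procedure, possibly randomized, that supplies the points $x^{(k)}$. It knows the constraints, the constants and the starting data, and it learns about $f$ through *calls*. A call returns either the pair $(f(x),\nabla f(x))$ or a product $\nabla^2f(x)v$, for $x$ and $v$ of the solver's choice. Arithmetic and storage are free, and the solver may keep everything from one outer iteration to the next. It need not verify (3.1), but it fails if it returns a point that violates Step 1.

Our upper bound uses the following solver.

> **Algorithm 3.2 [Extrapolated inner iteration]**
>
> **Step 1.** If $k=0$, set $\hat x=x^{est}$. Otherwise write $P(z)=(z-1/\theta)F_{k-1}(z)=\sum_{j\le k}P_jz^j$ and set
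> $$\hat x=-\sum_{j<k}P_j\theta^{k-j}x^{(j)}. \tag{3.3}$$
>
> **Step 2.** Apply conjugate gradients, starting from zero, to $\nabla_{xx}\Psi(\hat x,\lambda^{(k)})\,p=-G(\hat x,\lambda^{(k)})$. Stop when the residual norm is at most $\frac12\omega^{(k)}$, and return $x^{(k)}=\hat x+p$.

The weights in (3.3) sum to one, because $P$ is monic and $P(1/\theta)=0$.

## 4 Complexity analysis

Let $L\ge1$ and $R\ge1$. We consider problems with the following properties.

**AS1.** $(x^*,\lambda^*)$ is a Kuhn-Tucker point with $c(x^*)=0$ and $\lambda^*>0$, and $\|D\|,\|D^{-1}\|\le L$. On the set $\|d\|,\|e\|\le1/L$, the functions $f$ and $c$ are twice continuously differentiable, $\lambda>0$ and $c(x)+s>0$. On this set the Jacobian of $(G,\bar\lambda)$ has norm at most $L$ and Lipschitz constant at most $L$.

**AS2.** $H\succeq I/L$, and the condition number of $H$ is at most $\kappa$.

**AS3.** The eigenvalues of $T$ lie in $[0,q]$.

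**AS4.** $\|x^{est}-x^*\|\le R\omega$, $\ \|\lambda^{(0)}-\lambda^*\|\le R\omega$ and $R^2\omega\le\epsilon_0$.

Here $\epsilon_0>0$ is sufficiently small. It, and the constants denoted by $C$, depend only on $\mu,\alpha_\lambda,\beta_\omega,\beta_\eta,\eta,q,\kappa$ and $L$. In particular they do not depend on $n,m,k,K,R$ or $\omega$.

We regard $\omega$ as part of the problem. Multiplying all variables by a constant has no effect on Algorithm 3.1 other than to rescale $\omega$. Our examples can therefore be scaled to any prescribed initial tolerance.

The matrix $D^{-1/2}TD^{1/2}$ is symmetric, so every polynomial $p$ satisfies

$$\|p(T)\|\le L\max_{[0,q]}|p|. \tag{4.1}$$

Put $d_k=x^{(k)}-x^*$, $e_k=\lambda^{(k)}-\lambda^*$ and $r=1/(4L^2)$. We first show that, whichever solver is used, the outer iteration is linear up to errors of the size of the tolerance.

**Lemma 4.1** *Assume AS1–AS4. Suppose that $x^{(0)},\dots,x^{(K-1)}$ satisfy Step 1 of Algorithm 3.1 and lie within distance $r$ of $x^*$. Then (3.2) holds at each of these iterations, and*

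$$\|e_k\|\le CR\omega q^k\quad(k\le K), \tag{4.2}$$

$$\|d_k-Ze_k\|\le2L\omega^{(k)},\qquad\|e_{k+1}-Te_k\|\le3L^2\omega^{(k)}\quad(k<K). \tag{4.3}$$

*If $f$ is convex and each $c_i$ is concave, the condition on the distance holds automatically.*

**Proof.** We prove (4.2) by induction, with the constant $C_1=L+3L^3/(q-\theta)$. It holds for $k=0$. Suppose that it holds at $k<K$, so that $\|e_k\|\le C_1\epsilon_0\le r$.

For $\|d\|,\|e\|\le r$, AS1 and AS2 give $\nabla_{xx}\Psi\succeq I/(2L)$ and $\|G(x^*,\lambda)\|\le L\|e\|$. Hence

$$d^TG(x,\lambda)\ge\|d\|\big(\|d\|/(2L)-L\|e\|\big). \tag{4.4}$$

In the convex case, the slope of $\Psi$ is nondecreasing along each ray from $x^*$. Any point of the domain with $\|d\|>r$ then has $\|G\|\ge r/(2L)-LC_1\epsilon_0>\omega^{(k)}$, and so cannot be returned.

By (3.1) and (4.4), $\|d_k\|\le CR\omega q^k$. As $q^2\le\theta$, both remainders in (2.1) are at most

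$$CR^2\omega^2q^{2k}\le C\epsilon_0\omega^{(k)}\le\omega^{(k)}.$$

This gives (4.3), with $e_{k+1}$ standing for $\bar\lambda(x^{(k)},\lambda^{(k)})-\lambda^*$. From (4.1),

$$\|e_{k+1}\|\le Lq^{k+1}R\omega+3L^3\omega\sum_{l\le k}q^{k-l}\theta^l\le C_1R\omega q^{k+1}.$$

Finally, $\mu\|e_{k+1}-e_k\|\le2C_1\epsilon_0q^k\le\eta\mu^{k\beta_\eta}$. Thus (3.2) holds and the update is made. ∎

In terms of $\tilde e_k=e_k/(R\omega^{(k)})$ and $U=T/\theta$, the lemma gives

$$\tilde e_{k+1}=U\tilde e_k+\xi_k,\qquad\|\tilde e_0\|\le1,\qquad\|\xi_k\|\le C/R. \tag{4.5}$$

The next facts are classical, and we include the short proof.

**Lemma 4.2** *Every monic polynomial $p$ of degree $k$ has $\|p\|_E\ge\Gamma^k$. Moreover, $\|F_k\|_E\le4\sqrt{k+1}\,\Gamma^k$.*

**Proof.** The function $z+1/z$ maps the complement of $E$ conformally onto the complement of $[-2,a+1/a]$. Hence there is a conformal map $\varphi$ from the complement of $E$ onto $\{|w|>1\}$ with $\varphi(z)\sim z/\Gamma$ at infinity. The maximum principle for $p/\varphi^k$ gives the first claim.

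On the unit circle and on $[1,a]$ we have $|Q_k(z+1/z)|\le2\Gamma^k$. Parseval's identity gives $\|F_k\|_1\le2\sqrt{k+1}\,\Gamma^k$, which bounds $F_k$ on the disc. The coefficients of $z^j$ and $z^{-j}$ in $Q_k(z+1/z)$ are equal. Therefore $|F_k|\le2\Gamma^k+\|F_k\|_1$ on $[1,a]$. ∎

We can now bound the cost of Algorithm 3.2.

**Theorem 4.3** *Assume AS1–AS4. In exact arithmetic, Algorithm 3.2 completes outer iteration $k$, for every $k\ge0$, with at most $\gamma k+C\log(R(k+2))$ calls. Its iterates lie within distance $r$ of $x^*$, and $\mu$ is never reduced.*

**Proof.** We use induction, so that Lemma 4.1 applies to the iterations before $k$. Let $k\ge1$ and $\hat d=\hat x-x^*$. By (3.3),

$$\frac{Ze_k-\hat d}{R\omega^{(k)}}=Z\sum_{j\le k}P_j\tilde e_j+\sum_{j<k}P_j\frac{d_j-Ze_j}{R\omega^{(j)}}.$$

The last sum has norm at most $2L\|P\|_1$. By (4.5),

$$\sum_{j\le k}P_j\tilde e_j=P(U)\tilde e_0+\sum_{l<k}P^{[l]}(U)\xi_l,\qquad P^{[l]}(z)=\sum_{j>l}P_jz^{j-l-1}.$$

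On the disc, $|P^{[l]}|\le\|P\|_1$. On the rest of $E$, the identity $P^{[l]}=z^{-l-1}(P-\sum_{j\le l}P_jz^j)$ gives $|P^{[l]}|\le\|P\|_E+\|P\|_1$. The spectrum of $U$ lies in $E$. Thus (2.3), (4.1) and Lemma 4.2 yield

$$\frac{\|\hat d-Ze_k\|}{R\omega^{(k)}}\le C(k+1)^{3/2}\|P\|_E\le C(k+1)^2\Gamma^k. \tag{4.6}$$

The final bound also holds for $k=0$, by AS4.

Since $\Gamma\theta<q$, (4.2) and (4.6) give $\|\hat d\|\le CR\omega q^k$. By (2.1), the gradient $\hat g=G(\hat x,\lambda^{(k)})$ then satisfies

$$\|\hat g\|\le CR(k+1)^2\Gamma^k\omega^{(k)}\le CR\omega q^k.$$

The Hessian in Step 2 is at least $I/(2L)$, and its condition number is at most $\kappa_k=\kappa+Cq^k$. After $i$ conjugate gradient steps the residual norm is at most $2\sqrt{\kappa_k}\,\rho_k^i\|\hat g\|$, where $\rho_k=(\sqrt{\kappa_k}-1)/(\sqrt{\kappa_k}+1)$ (Greenbaum, 1997). Also

$$1/\log(1/\rho_k)\le1/\log(1/\rho)+Cq^k.$$

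As $kq^k$ is bounded, $\gamma k+C\log(R(k+2))$ steps suffice. Each step takes one call, as does $\hat g$.

The step satisfies $\|p\|\le2L(\|\hat g\|+\omega^{(k)})\le CR\omega q^k$. Hence $\|d_k\|\le r$, and

$$\|G(\hat x+p,\lambda^{(k)})\|\le\tfrac12\omega^{(k)}+\tfrac12L\|p\|^2\le(\tfrac12+C\epsilon_0)\omega^{(k)}\le\omega^{(k)}.\qquad∎$$

For the lower bound we need to measure what one call reveals about all the subproblems together. We use a determinant for this purpose.

**Lemma 4.4** *Let $0<\hat\rho<1$, and let $N$ and $\nu$ be positive integers with*

$$\tau\stackrel{\rm def}{=}\frac{14\sqrt{N/\nu}}{1-\hat\rho}\le\frac12.$$

*Let $S$ be a Haar-distributed orthogonal matrix of order $\nu$, let $M=I-\hat\rho S$, and let $\mathcal W$ be a fixed subspace of dimension at most $N$. Suppose that an adaptive procedure requests $N'\le N$ products $Sv$, where $N'$ may be random, and at most $N$ products $S^Tv$. Let $\mathcal V$ be spanned by the arguments of the former and the results of the latter. Then, with probability at least $1-e^{-N}$, every matrix $W=[w_0,\dots,w_{K-1}]$ with columns in $\mathcal W$ satisfies*

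$$\prod_{k<K}\left(1+\frac{\operatorname{dist}(w_k,M\mathcal V)^2}{(1-\hat\rho)^2}\right)\ge\hat\rho^{\,2N'}(1-\tau)^{4N}\det(I+W^TW). \tag{4.7}$$

**Proof.** Fix the procedure's random choices, and let $\mathcal V$ denote the span built so far. The answers received determine, and are determined by, the restriction of $S$ to $\mathcal V$. By invariance of Haar measure and induction on the requests, $S$ is conditionally a uniformly distributed isometry from $\mathcal V^\perp$ onto $(S\mathcal V)^\perp$.

Discard redundant requests and remove known components from the others. Each request then adds a unit vector $v\perp\mathcal V$ to $\mathcal V$, in one of two ways.

(a) The procedure chooses $v$, and $Sv$ is uniform on the unit sphere of $(S\mathcal V)^\perp$.

(b) The procedure chooses $Sv$, and $v$ is uniform on the unit sphere of $\mathcal V^\perp$.

Let $\mathcal K=\mathcal W+\mathcal V+S\mathcal V$ before the request, and let $\epsilon=7\sqrt{N/\nu}$. The projection of a uniform unit vector of $\mathbb R^l$ on a fixed subspace of dimension $j<l$ has squared norm above $4j/l$ with probability at most $e^{-j(3-\log4)/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2). Apply this with $j=5N$ and $l\ge\nu/2$. Except with probability $2Ne^{-4N}\le e^{-N}$, every request has the following property. In case (a), the projection of $Sv$ on $\mathcal K+\operatorname{span}\{v\}$ has norm at most $\epsilon$. In case (b), the projection of $v$ on $\mathcal K$ has norm at most $\epsilon$. We assume this event, which does not involve $W$.

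Let $P_{\mathcal V}$ be the orthogonal projector on $\mathcal V$, and define

$$\Pi=(I-P_{\mathcal V})(I-\hat\rho SP_{\mathcal V})^{-1}.$$

The invertible matrix $I-\hat\rho SP_{\mathcal V}$ agrees with $M$ on $\mathcal V$ and with $I$ on $\mathcal V^\perp$. Hence $\Pi$ is the projector onto $\mathcal V^\perp$ along $M\mathcal V$. In particular,

$$\Pi\mathcal W\subseteq\mathcal K\qquad\text{and}\qquad\|\Pi w\|\le\frac{\operatorname{dist}(w,M\mathcal V)}{1-\hat\rho}. \tag{4.8}$$

Let $\Pi'$ be the projector after the request. Then $\Pi'=\Pi'\Pi$. Since $\Pi'Mv=0$, we also have $\Pi'v=\hat\rho\,\Pi'Sv$. Therefore

$$\Pi'h=h+(v^Th)(\hat\rho\,\Pi'Sv-v)\qquad\text{for }h\perp\mathcal V. \tag{4.9}$$

We follow the volume $\det(I+W^T\Pi^T\Pi W)^{1/2}$ spanned by the columns of $\binom{I}{\Pi W}$. Pad vectors of $\mathbb R^\nu$ with $K$ leading zeros, so that a request acts on these columns by the formula (4.9). Choose an orthonormal basis of their span in which all vectors but one, $h$, are orthogonal to $v$. The other vectors are left fixed. The volume is thus multiplied by the distance from the image of $h$ to their span $\mathcal L$. Put $\zeta=v^Th$.

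In case (a), let $\hat v$ be the component of $Sv$ orthogonal to $\mathcal K+\operatorname{span}\{v\}$. Then $1-\epsilon\le\|\hat v\|\le1$ and $\Pi'\hat v=\hat v$, so $\|\Pi'Sv-\hat v\|\le\epsilon/(1-\hat\rho)$. The vector $h-\zeta v+\zeta\hat\rho\hat v$ is orthogonal to $\mathcal L$, and its squared norm is

$$1-\zeta^2+\zeta^2\hat\rho^2\|\hat v\|^2\ge\hat\rho^2(1-\epsilon)^2.$$

The factor is therefore at least $\hat\rho(1-\epsilon)-\hat\rho\epsilon/(1-\hat\rho)\ge\hat\rho(1-\tau)$.

In case (b), $|\zeta|\le\epsilon$, so $h$ moves by at most $\epsilon/(1-\hat\rho)$. The factor is at least $1-\tau$.

Initially $\Pi=I$. The final squared volume is thus at least the right side of (4.7). By Hadamard's inequality and (4.8), it is at most the left side. ∎

We come to the main result. Its proof has five parts:

(i) we construct a random quadratic program with $K$ slowly converging multipliers;

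(ii) we show that meeting (3.1) forces $K$ given vectors to lie near $M\mathcal V$;

(iii) we limit the solver's ability to alter these vectors through its errors;

(iv) we bound their determinant from below;

(v) we apply Lemma 4.4.

**Theorem 4.5** *Let $L\ge L_0$, where $L_0$ depends only on $\mu$, $\alpha_\lambda$ and $\kappa$. Let $K\ge2$, $n\ge2K$, $R\ge1$ and $0<\omega\le\epsilon_0/R^2$. For every inner solver there is a strongly convex quadratic program with $n$ variables and $K$ constraints, satisfying AS1–AS4, with the following property. The probability that the solver completes $K$ outer iterations with fewer than*

$$\tfrac12\gamma K^2-C\big(K\log K+K^2R^{-2/5}+K^3n^{-1/2}\big) \tag{4.10}$$

*calls is at most $e^{-K}$.*

**Proof. (i) The problem.** For $i=1,\dots,K$, let

$$z_i=1+(a-1)\sin^2\frac{(2i-1)\pi}{4K},\qquad t_i=\theta z_i,\qquad\sigma_i=\sqrt{\mu(1-t_i)}.$$

The $z_i$ are the Chebyshev nodes of $[1,a]$. Put $\nu=n-K$, $\varepsilon=\rho/(2K)$ and $\hat\rho=\rho-\varepsilon$. Let $M=I-\hat\rho S$, with $S$ Haar-distributed of order $\nu$. Let $J$ consist of the first $K$ columns of the identity of order $\nu$, and let $\Lambda=\operatorname{diag}(\sigma_i)$. For $x=(u,y)\in\mathbb R^K\times\mathbb R^\nu$, define

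$$f(x)=\sum_{i=1}^K\big(\sigma_iu_i+\tfrac12t_iu_i^2\big)+\tfrac12\|My-\varepsilon Ju\|^2,\qquad c_i(x)=\sigma_iu_i. \tag{4.11}$$

The objective is strongly convex. The solution is $x^*=0$, with every $\lambda_i^*=1$ and $D=I/\mu$. We start from $x^{est}=0$ and $\lambda_i^{(0)}=1+R\omega/\sqrt K$, so AS4 holds.

Since $t_i+\sigma_i^2/\mu=1$, we have

$$H=B^TB,\qquad B=\begin{pmatrix}I&0\\-\varepsilon J&M\end{pmatrix},\qquad\|B-I\|\le\rho.$$

The spectrum of $H$ lies in $[(1-\rho)^2,(1+\rho)^2]$, which gives AS2. The first block row of $B^{-1}$ is $(I\ \ 0)$, so the leading block of $H^{-1}$ is $I$. As $A=(\Lambda\ \ 0)$, the leading block of $Z$ is $\Lambda$, and $T=\operatorname{diag}(t_i)$. This gives AS3, with $U=\operatorname{diag}(z_i)$.

Each $\bar\lambda_i$ is one fixed function of $(\sigma_iu_i,\lambda_i)$, smooth near $(0,1)$. The nonzero blocks of the Jacobian of $\bar\lambda$ are therefore diagonal, and $\nabla^2f$ is constant with norm at most $4$. Hence AS1 holds with a constant $L_0$ that is independent of $K$, $n$ and $S$.

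**(ii) What a successful solver must reveal.** Let $N=K+\lceil\gamma K^2/2\rceil$, and halt the solver if it asks for more than $N-K$ calls. Each call can be answered with one product by $S$ and one by $S^T$. The multiplier updates do not involve $S$. If the solver returns $K$ points $x^{(k)}=(u^{(k)},y^{(k)})$, we also request the $K$ products $Sy^{(k)}$.

This is a procedure as in Lemma 4.4, with $\mathcal W$ the range of $J$ and $\tau\le CK/\sqrt n$. We may assume that $\tau\le\frac12$, since otherwise (4.10) is negative for large $C$.

Suppose from now on that the solver succeeds. Lemma 4.1 applies, because the problem is convex. The $y$-part of $G$ is $M^T(My-\varepsilon Ju)$. Hence (3.1) and (4.3) give

$$\|My^{(k)}-\varepsilon Ju^{(k)}\|\le\frac{\omega^{(k)}}{1-\rho},\qquad\|u^{(k)}-\Lambda e_k\|\le2L\omega^{(k)}.$$

Since $y^{(k)}\in\mathcal V$, division by $\varepsilon R\omega^{(k)}$ yields

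$$\operatorname{dist}(J\Lambda\tilde e_k,M\mathcal V)\le CK\qquad(k<K). \tag{4.12}$$

**(iii) The effect of the solver's errors.** The solver has some control over the vectors $\xi_k$ in (4.5), and we use only the bound on their norms. Let $\delta=R^{-2/5}$ and $\mathcal I=\{i:z_i\ge1+\delta\}$. Since $z_i-1\ge(a-1)(i/(2K))^2$, at most $CK\sqrt\delta$ indices lie outside $\mathcal I$. To obtain the exponent in (4.10) we use the smaller threshold $\delta^2=R^{-4/5}$, and set

$$\mathcal J=\{i:z_i\ge1+\delta^2\}.$$

By the same estimate, at most $CK\delta$ indices lie outside $\mathcal J$.

Define $\chi=\tilde e_0+\sum_{l<K}U^{-l-1}\xi_l$. By (4.5),

$$U^k\chi-\tilde e_k=\sum_{k\le l<K}U^{k-l-1}\xi_l.$$

Summing a geometric series on the components in $\mathcal J$ gives

$$\|(U^k\chi-\tilde e_k)_{[\mathcal J]}\|\le\frac{C}{R\delta^2}=CR^{-1/5}\qquad(0\le k<K). \tag{4.13}$$

Every component of $\tilde e_0$ equals $K^{-1/2}$. By (4.13) with $k=0$, at most $CKR^{-2/5}$ indices of $\mathcal J$ have $|\chi_i|<\frac12K^{-1/2}$. Thus the set

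$$\mathcal G=\{i\in\mathcal J:|\chi_i|\ge\tfrac12K^{-1/2}\}$$

omits at most $CKR^{-2/5}$ of the $K$ indices.

Let $v_k$ agree with $U^k\chi$ on $\mathcal J$ and with $\tilde e_k$ elsewhere, and put $w_k=J\Lambda v_k$. From (4.12) and (4.13),

$$\operatorname{dist}(w_k,M\mathcal V)\le CK\qquad(k<K). \tag{4.14}$$

**(iv) The determinant.** Let $b_i=(1,z_i,\dots,z_i^{K-1})^T$. The matrix $I+\sum_{i=1}^Kb_ib_i^T$ is the Gram matrix of $1,z,\dots,z^{K-1}$ for the norm

$$\|p\|_*^2=\sum_jp_j^2+\sum_{i=1}^Kp(z_i)^2$$

on real polynomials of degree below $K$. On the disc, $|p|^2\le K\sum p_j^2$. If $p$ has Chebyshev coefficients $\hat p_j$ on $[1,a]$, then discrete orthogonality gives

$$\max_{[1,a]}p^2\le K\sum_j\hat p_j^2\le2\sum_ip(z_i)^2.$$

Hence

$$\|p\|_E^2\le K\|p\|_*^2. \tag{4.15}$$

By Gram-Schmidt orthogonalization, the Gram determinant is the product, over $k<K$, of the least value of $\|p\|_*^2$ among monic $p$ of degree $k$. Lemma 4.2 and (4.15) therefore give

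$$\det\Big(I+\sum_{i=1}^Kb_ib_i^T\Big)\ge K^{-K}\Gamma^{K(K-1)}.$$

Removing one term $b_ib_i^T$ leaves a matrix that is at least $I$. It thus divides the determinant by at most $1+\|b_i\|^2\le e^{CK}$. We remove the terms with $i\notin\mathcal G$, one at a time. For $i\in\mathcal G$, row $i$ of $W=[w_0,\dots,w_{K-1}]$ is $\sigma_i\chi_ib_i^T$, and $\sigma_i^2\ge\mu(1-q)$. Therefore

$$I+W^TW\succeq\frac1{CK}\Big(I+\sum_{i\in\mathcal G}b_ib_i^T\Big),$$

and we conclude that

$$\log\det(I+W^TW)\ge K^2\log\Gamma-C\big(K\log K+K^2R^{-2/5}\big). \tag{4.16}$$

**(v) Counting the calls.** Inequality (4.7) holds for all $W$ simultaneously, so it applies although our $W$ depends on the run. Outside an event of probability at most $e^{-N}\le e^{-K}$, it combines with (4.14) and (4.16) to give

$$2N'\log(1/\hat\rho)\ge K^2\log\Gamma-C\big(K\log K+K^2R^{-2/5}+K^3n^{-1/2}\big).$$

Here $\log(1/\hat\rho)\le\log(1/\rho)+1/K$ and $N'\le CK^2$. The solver made $N'-K$ calls, and this number is therefore at least (4.10). The probability is over both $S$ and the solver's choices. By averaging, some fixed $S$ has the stated property. ∎

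With exact Hessians, problem (4.11) satisfies all nine assumptions of Conn *et al.* (1992). It is a strongly convex quadratic program with independent constraints, positive multipliers and no separately treated bounds, and its iterates converge by Lemma 4.1. Under their condition (4.13), one inner iteration per outer iteration thus eventually suffices. Secant approximations behave differently for as long as $K$ is small compared with $\sqrt n$.

**Corollary 4.6** *Let the inner algorithm of Conn et al. (1992) be implemented deterministically, with Hessian approximations formed in any way from the values of $f$ and $\nabla f$ at its trial points. There are constants $R$ and $C$ such that, if $K\ge C$ and $n\ge CK^2$, its first $K$ outer iterations require at least $\gamma K^2/4$ inner iterations on some problem (4.11).*

**Proof.** The method makes at most one call per inner iteration and one more per outer iteration. Choose the constants so that $K$ and the error terms in (4.10) sum to at most $\gamma K^2/4$. ∎

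## 5 The general case

For nonconvex problems $T$ may have negative eigenvalues, and in other cases its spectrum may be known to have gaps. We therefore replace $[0,q]$ in AS3 by a nonempty compact set $\Sigma\subseteq[-q,q]$, on which the constants may now depend. We redefine

$$E=\{|z|\le1\}\cup(\Sigma/\theta),\qquad\Gamma=\operatorname{cap}E,$$

where cap denotes logarithmic capacity.

We use three standard facts (Ransford, 1995, sections 5.1 and 5.5). Every monic $p$ of degree $k$ has $\|p\|_E\ge(\operatorname{cap}E)^k$. The $k$-th root of the least such norm tends to $\operatorname{cap}E$. Capacity is continuous under increasing unions of compact sets.

A nonconvex $\Psi$ may have remote stationary points, so we now require the solver to return points within distance $r$ of $x^*$. Let $N^*(K,R)$ be the least number of calls with which some solver completes $K$ outer iterations, with probability at least $\frac12$, on every problem satisfying AS1–AS4 in any dimension.

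**Theorem 5.1** *If $L\ge L_0$, then*

$$\lim_{R\to\infty}\liminf_{K\to\infty}\frac{N^*(K,R)}{K^2}=\lim_{R\to\infty}\limsup_{K\to\infty}\frac{N^*(K,R)}{K^2}=\frac{\log\operatorname{cap}E}{2\log(1/\rho)}.$$

**Proof.** Inequality (4.1) holds with the maximum taken over $\Sigma$. Lemma 4.1 used only $\|T^k\|\le Lq^k$, so it remains valid.

For the upper bound, let $F_k$ be a monic polynomial of degree $k$ with least norm on $E$. By symmetry we may take it to be real. The map $z+1/z$ shows that the disc together with $[-a,a]$ has capacity $(a+1/a)/2$. Thus $\Gamma<a$. The middle term of (4.6) is now $\Gamma^ke^{o(k)}$, and it is at most $Ca^k$. The proof of Theorem 4.3 then gives $\gamma k+o(k)$ calls at iteration $k$, for each fixed $R$.

For the lower bound, let

$$X_R=\{z\in\Sigma/\theta:|z|\ge1+R^{-4/5}\},\qquad E_R=\{|z|\le1\}\cup X_R.$$

We claim that

$$\liminf_{K\to\infty}\frac{N^*(K,R)}{K^2}\ge\frac{\log\operatorname{cap}E_R}{2\log(1/\rho)}-CR^{-2/5}. \tag{5.1}$$

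If $X_R$ is finite, then $\operatorname{cap}E_R=1$ and the claim is trivial. Otherwise, choose $z_1,\dots,z_K\in X_R$ to maximize the modulus of their Vandermonde determinant. Their Lagrange basis polynomials are bounded by one on $X_R$, so (4.15) holds for $E_R$.

Use these nodes in (4.11). The verification of AS1–AS4 does not depend on the signs of the $t_i$. Convexity was used only to keep the iterates within distance $r$, which we now require. Estimate (4.13) holds with $\mathcal J=\{1,\dots,K\}$, because every $|z_i|\ge1+R^{-4/5}$. The rest of the proof of Theorem 4.5 is unchanged and gives (5.1). Finally, $\operatorname{cap}E_R\to\operatorname{cap}E$ as $R\to\infty$. ∎

The choice $\Sigma=[0,q]$ gives the formula in the abstract. The choice $\Sigma=[-q,q]$ replaces $\Gamma$ by $(q^2+\theta^2)/(2q\theta)$.

## 6 Conclusions

The one-iteration theorem cannot be strengthened to a dimension-independent bound on the number of gradients and Hessian-vector products per outer iteration. Under our assumptions, for large $R$ and with $n$ large compared with $K^2$, the best worst-case average grows like $\gamma K/2$. To leading order, no use of memory improves on the fixed extrapolation (3.3).

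Starting from the previous iterate gives the standard conjugate gradient estimate, with $\log(q/\theta)$ in place of $\log\Gamma$. For $\mu=0.1$, $\beta_\omega=1$ and $q=\mu^{0.9}$, these numbers are about $0.230$ and $0.0132$. This compares leading coefficients only, and we have not tested Algorithm 3.2 in finite precision. The lower bound does not apply to solvers that use a known sparsity pattern, and the exact constant for a fixed $R$ remains open.

## References

[Barré *et al.*, 2020] M. Barré, A. Taylor and A. d'Aspremont. Convergence of constrained Anderson acceleration. arXiv:2010.15482.

[Braverman *et al.*, 2020] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *Conference on Learning Theory*, 2020.

[Conn *et al.*, 1992] A. R. Conn, N. Gould and Ph. L. Toint. On the number of inner iterations per outer iteration of a globally convergent algorithm for optimization with general nonlinear inequality constraints and simple bounds. Report 92/14, FUNDP, Namur.

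[Conn *et al.*, 1997] A. R. Conn, N. Gould and Ph. L. Toint. A globally convergent Lagrangian barrier algorithm for optimization with general inequality constraints and simple bounds. *Mathematics of Computation*, 66:261–288.

[Dasgupta and Gupta, 2003] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures and Algorithms*, 22:60–65.

[Dereziński *et al.*, 2026] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[Fischer, 1998] P. F. Fischer. Projection techniques for iterative solution of $Ax=b$ with successive right-hand sides. *Computer Methods in Applied Mechanics and Engineering*, 163:193–204.

[Greenbaum, 1997] A. Greenbaum. *Iterative Methods for Solving Linear Systems*. SIAM, Philadelphia.

[Guido *et al.*, 2024] M. Guido, D. Kressner and P. Ricci. Subspace acceleration for a sequence of linear systems and application to plasma simulation. arXiv:2309.02156.

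[Nemirovsky and Yudin, 1983] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[Ransford, 1995] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press.

[Scieur *et al.*, 2016] D. Scieur, A. d'Aspremont and F. Bach. Regularized nonlinear acceleration. *Advances in Neural Information Processing Systems*, 29.

[Shamir, 2026] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
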